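# Step Length Reversal in the Multi-Batch L-BFGS Method on High-Dimensional Least Squares

Claude

*Autonomous unpublished manuscript*

## Abstract

The multi-batch L-BFGS method of Berahas, Nocedal and Takáč obtains curvature pairs at no extra cost by forcing consecutive batches to overlap. Its convergence theory assumes independent batches and bounds the limiting error by a multiple of the step length $\alpha$. We show that forced overlaps can reverse this relation.

We analyze one pass over an isotropic Gaussian least-squares problem with bounded random weights, in the limit where the batch is large but is a vanishing fraction of the dimension. The memory and the overlap fraction $o$ are arbitrary and fixed, and $\alpha\le 1/o$ is constant. If the weights are equal, the learning curve does not depend on $\alpha$, and the risk settles at twice its minimum. Otherwise there is an explicit $\alpha_c>0$ above which the limiting error is proportional to $\alpha/(\alpha-\alpha_c)$. If the weights are unequal but sufficiently close to one another, the method diverges exponentially for every fixed $\alpha<\alpha_c$. The cause is a hidden momentum term whose coefficient grows as $\alpha$ decreases.

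## 1 Introduction

Batch quasi-Newton methods are attractive in machine learning because they parallelize well. They are applied to the empirical risk

$$F(w)=\frac1n\sum_{i=1}^n f_i(w),\qquad w\in\mathbb R^d,$$

where $f_i$ is the loss on the training example $(x^i,y^i)$. When the batch changes at every iteration, each gradient difference must still be taken on a single set of examples. One can evaluate every batch twice [1], but this doubles the cost. Berahas, Nocedal and Takáč [2] proposed to use the examples that consecutive batches have in common.

For strongly convex problems, [2, Theorem 3.2] gives linear convergence up to an error proportional to the step length. A user who wants more accuracy should therefore reduce $\alpha$. The theorem assumes independent batches, so it does not cover the sampling strategy of [2] that forces the overlap and makes the curvature pairs free. That strategy has been reported to perform as well as independent sampling [3], and was adopted in [4]. The one stated requirement is that the overlap not be too small. We ask whether the tradeoff between step length and accuracy extends to forced overlaps, and how large the overlap must be.

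**Hidden Momentum.** We work in the regime where the batch size $b$ is much smaller than $d$. With 1% batches, six of the nine datasets in [2] have $b/d<0.05$. Suppose that different examples are nearly orthogonal. The current batch then interacts with the L-BFGS memory only through the overlap. The overlap has been used to produce the previous step and the latest curvature pair, and it is used again in the current gradient.

We show that this reuse turns L-BFGS into a heavy-ball method with momentum

$$\beta=2\chi-1-\alpha o .$$

Here $o$ is the overlap fraction, and $\chi\ge1$ is a Cauchy–Schwarz ratio that measures how much the curvature varies between examples. The effective step length is $\alpha o/(1-\beta)$. It equals $1$ when $\chi=1$, and it *increases* as $\alpha$ decreases when $\chi>1$.

**Earlier Work.** Karakus et al. [5] analyze overlap-based L-BFGS without independence, under spectral conditions that require an overlap of full rank. Using the same data for gradients and curvature is known to bias stochastic Newton methods [6]. Closest to our mechanism, Tatzel et al. [7] show that a batch overestimates the curvature along directions computed from that batch. It is also classical that a memoryless BFGS direction contains a multiple of the previous step [8]. None of these works determines the dynamics that result from the overlap.

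Our analysis tracks a few inner products, as in high-dimensional studies of SGD [9, 10]. In such limits, a fixed momentum $\beta$ is known to rescale the step length by $1/(1-\beta)$ [11]. The auxiliary sequence that we use for this purpose is standard [12]. Here the momentum is generated by the L-BFGS recursion, depends on the iterates, and can exceed one.

**Contributions.** We prove an exact heavy-ball identity for orthogonal data, valid for every memory and for strictly convex losses such as the logistic loss (Lemma 3.1). For one pass over isotropic Gaussian least squares, with $b$ large, $b/d$ small and constant $\alpha\le1/o$, we then prove the following.

- When $\beta<1$, the risk follows an explicit curve, with nonasymptotic error bounds (Theorem 3.2). Within this range, reducing $\alpha$ never reduces the limiting error, and it can cause divergence.
- When $\beta\ge1$ and the weights of the examples are close to one another, the risk grows exponentially (Theorem 3.4).

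On the same problems, independent batches give an error of order $\alpha$, and an overlap of order $d$ restores stability for all $\alpha\le1$ (Propositions 3.5 and 3.6). In the worst case, then, a forced overlap must be proportional to the dimension, even when the expected risk has condition number one.

## 2 The Multi-Batch Quasi-Newton Method

### 2.1 Specification of the Method

For a set $S$ of examples, let $F^S=|S|^{-1}\sum_{i\in S}f_i$. Given batches $S_k$ and overlaps $O_k\subset S_k$, the method of [2] computes

$$w_{k+1}=w_k-\alpha H_k\nabla F^{S_k}(w_k),$$

$$s_{k+1}=w_{k+1}-w_k,\qquad y_{k+1}=\nabla F^{O_k}(w_{k+1})-\nabla F^{O_k}(w_k).$$

We take $H_0=I$. For $k\ge1$, the matrix $H_k$ is obtained from $(s_k^Ty_k/y_k^Ty_k)I$ by applying the update

$$H\leftarrow V^THV+\frac{ss^T}{y^Ts},\qquad V=I-\frac{ys^T}{y^Ts},$$

with the $\min\{k,m\}$ most recent pairs, oldest first. The memory $m\ge1$ is arbitrary. The method stops if $y^Ts=0$, which does not happen on the events considered below.

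### 2.2 Sample Generation

**Forced Overlaps.** In the first multi-batch strategy of [2], the shuffled data are read in order. Batches have size $b$, and $O_k=S_k\cap S_{k+1}$ has size $ob$, where $0<o\le1/2$. Let $D_k$ be the set of examples first used at iteration $k$. During the first pass,

$$S_0=D_0,\qquad S_k=O_{k-1}\cup D_k\quad(k\ge1),\qquad O_k\subset D_k .$$

Unless stated otherwise, our results concern this strategy and this pass.

**Independent Batches.** In the second strategy, $O_k$ is a subsample of $S_k$ that is evaluated once more at $w_{k+1}$. We use its one-pass form, in which every batch consists of new examples, so that $S_k=D_k$.

## 3 Convergence Analysis

We first treat orthogonal data, where the mechanism can be seen exactly, and then turn to random data. All proofs are in Appendix A.

### 3.1 Orthogonal Case

**Lemma 3.1.** *Let $f_i(w)=\varphi_i(w^Tx^i)$, where the $\varphi_i$ are differentiable and strictly convex, the $x^i$ are pairwise orthogonal, and $g_i:=\nabla f_i(w_0)\neq0$. For $k\ge1$ and $i\in O_{k-1}$, let $\ell_i>0$ be $\|x^i\|^2$ times the secant slope of $\varphi_i'$ between $w_{k-1}^Tx^i$ and $w_k^Tx^i$. Set*

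$$\Sigma_a=\sum_{i\in O_{k-1}}\ell_i^a\|g_i\|^2,\qquad \gamma_k=\frac{\Sigma_1}{\Sigma_2},\qquad \chi_k=\frac{\Sigma_0\Sigma_2}{\Sigma_1^2},$$

*and $\gamma_0=1/(ob)$. Then, for every memory $m$ and every $\alpha>0$,*

$$s_{k+1}=\Big[(2\chi_k-1)\frac{\gamma_k}{\gamma_{k-1}}-\alpha o\Big]s_k-\alpha o\,\gamma_k\Big[\sum_{i\in D_k}g_i+\sum_{i\in O_{k-1}}(1-\chi_k\gamma_k\ell_i)\,g_i\Big].$$

By the Cauchy–Schwarz inequality, $\chi_k\ge1$, with equality only if all the curvatures $\ell_i$ in the overlap agree.

For least squares with unit vectors $x^i$, the identity becomes

$$s_{k+1}=(1-\alpha o)s_k-\alpha o\sum_{i\in D_k}g_i\qquad(k\ge2).$$

Once an example in such a batch has been read, its residual is multiplied by $1-\alpha o$ at every later iteration, even after the example has left the batch. The method therefore goes on to fit the example completely, however small $\alpha$ is.

### 3.2 Random Case

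We make the following assumptions about the problem and the algorithm.

**Assumptions A.**

1. *The losses are $f_i(w)=\frac12(w^Tx^i-y^i)^2$, with $x^i=\sqrt{\ell_i}\,z_i$ and $y^i=\sqrt{\ell_i}\,(z_i^Tw^\star-\sigma z_{i,0})$ for some $\sigma\ge0$.*
2. *The vectors $\bar z_i=(z_i,z_{i,0})$ are i.i.d. $N(0,I_{d+1}/d)$. The weights $\ell_i\in[1,L]$ are i.i.d. and independent of the $\bar z_i$.*
3. *The point $w_0$ is deterministic, and $w_0\neq w^\star$ if $\sigma=0$.*
4. *The step length satisfies $0<\alpha\le1/o$, and the first pass contains at least $K$ iterations.*

The expected risk at $w_k$ is $\frac{\mathbb E\ell}{2d}R_k$, where

$$R_k=\|w_k-w^\star\|^2+\sigma^2 .$$

In particular, its Hessian is a multiple of the identity. For $n\ge d$, the empirical risk agrees with the expected risk up to a factor $1+O(\sqrt{d/n})$, uniformly in $w$, with probability at least $1-2e^{-d}$; see (16).

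Let $M_a=\mathbb E\,\ell^a$, and define

$$\gamma=\frac{M_3}{M_4},\qquad \chi=\frac{M_2M_4}{M_3^2}\ge1,\qquad \beta=2\chi-1-\alpha o,$$

$$A=\gamma\Big[M_1+\frac{o}{1-o}\Big(M_1-\frac{M_2^2}{M_3}\Big)\Big],\qquad B=\gamma^2M_2\Big[1+\frac{o}{1-o}(\chi-1)\Big].$$

Since $M_2^2\le M_1M_3$, we have $0<B\le\gamma^2M_2\chi\le\gamma M_1\le A$. There are two critical step lengths,

$$\alpha_0=\frac{2(\chi-1)}{o},\qquad \alpha_c=\frac{2A}{2A-B}\,\alpha_0\in[\alpha_0,2\alpha_0].$$

Both are positive unless $\ell$ is constant, and $\beta<1$ exactly when $\alpha>\alpha_0$. In that case we put

$$\omega=\frac{\alpha}{\alpha-\alpha_0},\qquad \rho=2\omega A-\omega^2B=\omega^2(2A-B)\Big(1-\frac{\alpha_c}{\alpha}\Big),$$

$$\Phi_r(t)=R_0e^{-rt}+2\omega A\sigma^2\int_0^te^{-ru}\,du .$$

Time is measured in new examples per dimension, so that one iteration takes time $h=(1-o)b/d$.

**Theorem 3.2.** *Suppose that Assumptions A hold, that $\alpha>\alpha_0$, and that $\omega\le\Omega$. There are constants $c,C>0$, depending only on $m,o,L,\Omega$, with the following property. If $\tau\in(0,1)$ and $b/d\le c\tau^2(\alpha-\alpha_0)^2$, then with probability at least $1-CK\exp(-c\tau^2(\alpha-\alpha_0)^2b)$,*

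$$(1-\tau)\,\Phi_{\rho+\tau}(kh)\le R_k\le(1+\tau)\,\Phi_{\rho-\tau}(kh)\qquad\text{for all }k\le K .$$

The limiting curve $\Phi_\rho$ does not depend on the memory, and the horizon $K$ may be exponentially large in $b$. Taking $\tau$ arbitrarily small gives the long-run behavior.

**Corollary 3.3.** *Under Assumptions A, fix $m,o,\sigma,R_0$, the law of $\ell$, and $\alpha>\alpha_0$. Let*

$$b/d\to0,\qquad Kb/d\to\infty,\qquad(\log K)/b\to0.\tag{1}$$

*Then, in probability,*

$$\|w_K-w^\star\|^2\to\frac{B}{2A-B}\cdot\frac{\alpha}{\alpha-\alpha_c}\,\sigma^2\qquad\text{if }\alpha>\alpha_c,$$

$$\frac{\log R_K}{Kh}\to|\rho|>0\qquad\text{if }\alpha_0<\alpha<\alpha_c .$$

For equal weights, $\alpha_0=0$ and $A=B=\omega=\rho=1$. The limiting error at time $t$ is then

$$e^{-t}\|w_0-w^\star\|^2+(1-e^{-t})\sigma^2,$$

whatever the values of $\alpha$, $o$ and $m$. This is also the limiting curve of the randomized Kaczmarz method [13] on these data, a method that fits every example exactly. By Theorem 3.2, the curve remains valid when $\alpha\to0$, provided that $\alpha^2\gg b/d+(\log K)/b$.

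For unequal weights, the limiting error is a strictly decreasing function of $\alpha$ on $(\alpha_c,1/o]$. This is the reverse of the tradeoff in [2].

Moreover, no step length in $(0,1/o]$ is safe for all bounded weights. To see this, let $\ell=L$ with probability $L^{-3}$, and $\ell=1$ otherwise. As $L$ increases from $1$, the threshold $\alpha_0$ varies continuously from $0$ to $\infty$. Just before it first reaches $\alpha$, we have $\alpha_0<\alpha<\alpha_c$.

### 3.3 Small Step Lengths

When $\alpha\le\alpha_0$, the momentum is at least one. The steps can then grow until the heavy-ball approximation fails and all $m$ pairs influence the direction. For mildly varying weights, we show that this feedback limits the relative speed of the iterates but does not turn them back.

**Theorem 3.4.** *For every $m$ and $o$ there is $\epsilon_0>0$ with the following property. Suppose that Assumptions A hold with $L\le1+\epsilon_0$ and $\alpha\le\alpha_0$, and let $\Lambda>0$. There are $c,C>0$, depending only on $m,o,\alpha,\Lambda$ and the law of $\ell$, such that if $b/d\le c$, then with probability at least $1-CKe^{-cb}$,*

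$$R_k\ge\tfrac12R_0\,e^{\Lambda kh}\qquad\text{for all }k\le K.$$

*If $\alpha<\alpha_0$, then on the same event $R_k\ge\frac12R_0(1+c)^{k-C\log(d/b)}$ for all $k\le K$.*

Fix any nonconstant law on $[1,1+\epsilon_0]$. In the limit (1), the two theorems give a sharp threshold: the method diverges for every fixed $\alpha<\alpha_c$, and it is stable for every $\alpha\in(\alpha_c,1/o]$.

### 3.4 Independent Batches and Large Overlaps

The reversal is caused by reusing the overlap in the next gradient. It disappears when the batches are independent.

**Proposition 3.5.** *Suppose that Assumptions A hold and that the method uses independent batches. For fixed $m,o,\sigma,R_0$, law of $\ell$ and $\alpha\in(0,1/o]$, in the limit (1),*

$$\|w_K-w^\star\|^2\to\frac{\alpha o\,\gamma M_2}{2M_1-\alpha o\,\gamma M_2}\,\sigma^2\le\alpha o\,\sigma^2\qquad\text{in probability.}$$

With forced overlaps, divergence is ruled out once the overlap is a large enough multiple of the dimension.

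**Proposition 3.6.** *Suppose that Assumptions A hold and $\alpha\le1$. There is $C=C(m,L)$ such that if $ob\ge Cd$, then with probability at least $1-4Ke^{-d}$,*

$$\|w_k-w^\star\|\le(1-\alpha/2)^{k-1}\|w_1-w^\star\|+C\sigma\sqrt{d/b}\qquad\text{for }1\le k\le K.$$

The divergence in Theorems 3.2 and 3.4 persists up to $b=cd$. On those instances, with $\alpha\le1$ and the other parameters fixed, the overlap size beyond which the method is stable is therefore of exact order $d$.

Our results do not contradict [2, Theorem 3.2]. That theorem assumes independent batches, and its constants depend on the conditioning of the subsampled Hessians. Those Hessians are singular here when $b<d$. A sufficiently small ridge term makes them positive definite and, by continuity, changes the first $K$ iterates arbitrarily little.

## 4 Numerical Illustration

The effect is visible at the parameter values used in [2]. Take $o=20\%$, and let $\ell$ equal $1$ or $3/2$ with equal probability. Then $\chi\approx1.029$, $\alpha_0\approx0.294$ and $\alpha_c\approx0.553$. The table gives the limit of $\|w_K-w^\star\|^2/\sigma^2$. Its entries are evaluations of Corollary 3.3 and Proposition 3.5, not simulations.

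| $\alpha$ | 2 | 1 | 0.75 | 0.6 | 0.5 |
|---|---|---|---|---|---|
| Forced overlaps | 1.22 | 1.97 | 3.35 | 11.2 | $\infty$ |
| Independent batches | 0.231 | 0.104 | 0.076 | 0.060 | 0.049 |

Halving the unit step length roughly halves the error with independent batches, and causes divergence with forced overlaps. If the overlap is reduced to $10\%$, then $\alpha_0\approx0.59$ and $\alpha_c\approx1.11$, so the unit step length itself diverges.

## 5 Conclusion

On high-dimensional isotropic least squares, forced overlaps give multi-batch L-BFGS a momentum of $2\chi-1-\alpha o$. Within the range we analyze, a smaller step length does not improve the limiting accuracy and can cause divergence. Independent batches remove this reversal, and an overlap proportional to the dimension restores stability.

Our results concern the first pass, with a constant step length and no line search. They do not cover anisotropic random data, node failures, or step lengths that tend to zero while $b/d$ stays fixed. For widely varying weights, the range $\alpha\le\alpha_0$ remains open.

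## A Proofs and Technical Results

### A.1 Notation

Put $\eta=\alpha o$ and write $s_{k+1}=\eta_kp_k$, where $\eta_k=\eta$ for $k\ge1$. The value $\eta_0>0$ is a normalization that we choose later. Define

$$P_k=\sum_{i\in D_k}\nabla f_i(w_k),\qquad Q_k=\sum_{i\in O_k}\nabla f_i(w_k),\qquad Y_k=\frac{ob}{\eta_k}\,y_{k+1},$$

and let $J_k=\{j\ge0:k-m\le j<k\}$.

For $k\ge1$, the matrix $\hat H_k=H_k/(ob)$ is the L-BFGS matrix of the pairs $(p_j,Y_j)$, $j\in J_k$, with initial scaling $\gamma_k=p_{k-1}^TY_{k-1}/\|Y_{k-1}\|^2$. We also have

$$b\nabla F^{S_k}(w_k)=P_k+Q_{k-1}+\eta_{k-1}Y_{k-1}.$$

Apply the secant equation $\hat H_kY_{k-1}=p_{k-1}$ to the last term, and the two-loop recursion [14, Algorithm 7.4] to the first two. This gives

$$p_k=-\eta_{k-1}p_{k-1}-\gamma_kq-\sum_{j\in J_k}\psi_jp_j,\qquad q=P_k+Q_{k-1}-\sum_{j\in J_k}\theta_jY_j,\tag{2}$$

where, with all indices in $J_k$,

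$$\theta_j=\frac{p_j^T\big(P_k+Q_{k-1}-\sum_{i>j}\theta_iY_i\big)}{p_j^TY_j},\qquad\psi_j=\theta_j-\frac{Y_j^T\big(\gamma_kq+\sum_{i<j}\psi_ip_i\big)}{p_j^TY_j}.\tag{3}$$

Finally, $p_0=-\gamma_0P_0$ with $\gamma_0=\alpha/(b\eta_0)$.

### A.2 Proof of Lemma 3.1 (Orthogonal Case)

Take $\eta_0=\eta$, so that $\gamma_0=1/(ob)$. By (2) and induction, both $w_j-w_0$ and $p_j+\gamma_jP_j$ lie in the span of the examples in $D_0,\dots,D_{j-1}$. For $i\in D_j$, it follows that $\nabla f_i(w_j)=g_i$ and that the component of $p_j$ along $x^i$ is $-\gamma_jg_i\ne0$. Hence

$$Y_j=-\gamma_j\sum_{i\in O_j}\ell_ig_i,\qquad p_j^TY_j>0 .$$

For $j<k-1$, orthogonality makes the numerators in (3) vanish, so $\theta_j=\psi_j=0$. Dropping the subscript $k-1$ from $p$, $Y$ and $Q$, we have

$$p^TY=\gamma_{k-1}^2\Sigma_1,\qquad \|Y\|^2=\gamma_{k-1}^2\Sigma_2,\qquad p^TQ=-\gamma_{k-1}\Sigma_0,\qquad Y^TQ=-\gamma_{k-1}\Sigma_1 .$$

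Thus $\gamma_k=\Sigma_1/\Sigma_2$ and $\theta_{k-1}=-\chi_k\gamma_k/\gamma_{k-1}$, and

$$\psi_{k-1}=2\theta_{k-1}-\frac{Y^TQ}{\|Y\|^2}=-(2\chi_k-1)\frac{\gamma_k}{\gamma_{k-1}} .$$

Substituting in (2) and multiplying by $\eta$ completes the proof. ∎

### A.3 Inner Products (Random Case)

In Sections A.3 and A.4, the constants $c$ and $C$, and those implicit in $O(\cdot)$, depend only on $m,o,L$.

Choose $\eta_0$ so that $\gamma_0=\gamma\in[1/L,1]$. We may assume that $ob\ge L$, since otherwise the probability bounds are vacuous for large $C$. Then $\eta_0\le\eta\le1$. Put

$$\nu=ob/d,\qquad\phi=(1-o)/o\ge1,\qquad h=\phi\nu,$$

$$e_k=w_k-w^\star,\qquad \bar e_k=(e_k,\sigma),$$

and identify $\mathbb R^d$ with $\mathbb R^d\times\{0\}$. For $i\in D_j$, let $r_i=\bar z_i^T\bar e_j$ and $u_i=z_i^Tp_j$. Then

$$P_j=\sum_{i\in D_j}\ell_ir_iz_i,\qquad Q_j=\sum_{i\in O_j}\ell_ir_iz_i,\qquad Y_j=\sum_{i\in O_j}\ell_iu_iz_i .$$

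Let $U_k$ be the span of $e_k$, $\bar e_k$, $Q_{k-1}$ and the vectors $p_j,Y_j$ with $j\in J_k$, where $Q_{-1}=0$. If the method has stopped, take $U_k=\{0\}$. This space has dimension at most $2m+3$ and is determined by the examples that precede $D_k$. By (2),

$$\hat p_k:=p_k+\gamma_kP_k\in U_k .$$

Given $\varepsilon$ with $\sqrt{b/d}\le\varepsilon\le c$, let $\mathcal G$ be the event that the following two properties hold for all $k<K$.

**(G1)** For $S\in\{O_k,D_k\}$, $a\in\{0,\dots,4\}$ and all $v,v'\in U_k$,

$$\Big|\sum_{i\in S}\ell_i^a(\bar z_i^Tv)(\bar z_i^Tv')-\frac{|S|}{d}M_a\,v^Tv'\Big|\le\varepsilon\nu\|v\|\|v'\| .$$

**(G2)** The Gram matrix of the $z_i$ with $i\in\bigcup_{j\in J_k\cup\{k\}}D_j$ is within $C\varepsilon$ of the identity in operator norm.

We use two standard results.

- *Bernstein's inequality* [15, Corollary 2.8.3]. The average of $N$ independent centered variables of bounded subexponential norm exceeds $t\le1$ in absolute value with probability at most $2e^{-ct^2N}$.
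- *Covariance estimation* [15, Theorem 4.6.1]. Take $N$ independent, centered, isotropic vectors in $\mathbb R^{N'}$ of bounded subgaussian norm. With probability at least $1-2e^{-t^2}$, their empirical second-moment matrix is within $C\max\{\vartheta,\vartheta^2\}$ of the identity, where $\vartheta=(\sqrt{N'}+t)/\sqrt N$.

For (G1), condition on the examples that precede $D_k$, and apply Bernstein's inequality to each pair of vectors in an orthonormal basis of $U_k$. For (G2), apply the second result to the $d$ rows of the matrix with columns $\sqrt d\,z_i$, taking $t=\varepsilon\sqrt d$. A union bound gives

$$\mathbb P(\mathcal G)\ge1-CKe^{-c\varepsilon^2b}.\tag{4}$$

From here to the end of Section A.6, we argue deterministically on $\mathcal G$.

Let $X_j=\|p_j\|^2$ and $T_j=p_j^Te_j$, so that

$$R_{j+1}=R_j+2\eta_jT_j+\eta_j^2X_j.\tag{5}$$

By (G1) and (G2), both $X_0$ and $|T_0|$ are $O(hR_0)$. For $k\ge1$, let $I_k=\{j\ge0:k-m-1\le j<k\}$, and define

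$$\bar X_k=\max_{j\in I_k}X_j,\qquad\bar T_k=\max_{j\in I_k}|T_j|,\qquad\delta_k=\varepsilon+\max_{j\in I_k}\frac{X_j+|T_j|}{R_j}.$$

If $\delta_k\le c$, then for $j\in I_k$ and $i\in I_k\cup\{k\}$,

$$R_j=(1+O(\eta\delta_k))R_k,\qquad p_j^Te_i=T_j+O(\eta\bar X_k).\tag{6}$$

For fixed $k$, we use the normalized inner products

$$\langle v,v'\rangle=\frac{v^Tv'}{R_k},\qquad[v,v']=\frac{v^Tv'}{\nu R_k},$$

and we write $\simeq$ for equality up to $O(\varepsilon)$.

**Lemma A.1.** *Let $1\le k<K$. Suppose that $p_0,\dots,p_{k-1}$ are defined and that $\delta_k\le c$. Then the following hold for $j\in I_k$.*

*(a) $1/L-C\varepsilon\le\gamma_j\le1+C\varepsilon$.*

*(b) We have*

$$[p_j,Y_j]\simeq M_1\langle p_j,p_j\rangle-2\gamma_jM_2\langle p_j,e_j\rangle+\gamma_j^2M_3R_j/R_k,$$

$$[p_j,Q_j]\simeq M_1\langle p_j,e_j\rangle-\gamma_jM_2R_j/R_k .$$

*Replacing each $M_a$ by $M_{a+1}$ gives the formulas for $[Y_j,Y_j]$ and $[Y_j,Q_j]$, respectively. Also, $[Q_j,Q_j]\simeq M_2R_j/R_k$ and $[P_k,P_k]\simeq\phi M_2$.*

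*(c) If $v=e_j$, or $v=p_i$ with $i\in I_k$ and $i<j$, then*

$$[v,Y_j]\simeq M_1\langle v,p_j\rangle-\gamma_jM_2\langle v,e_j\rangle,\qquad[v,Q_j]\simeq M_1\langle v,e_j\rangle .$$

*If $v=e_k$, or $v=p_i$ with $i\in J_k$, then $[v,P_k]\simeq\phi M_1\langle v,e_k\rangle$.*

*(d) Any two of the vectors $P_k$, $Q_i$, $Y_i$ ($i\in J_k$) with different subscripts satisfy $[\cdot,\cdot]\simeq0$.*

*Proof.* For $j\ge1$, (G2) gives $\gamma_j=(1+O(\varepsilon))\sum\ell_iu_i^2/\sum\ell_i^2u_i^2$, with both sums over $O_{j-1}$. This proves (a).

By (G1), $\sum_{D_j}\ell_i^2r_i^2=O(\nu R_k)$. Since $p_j=\hat p_j-\gamma_jP_j$, property (G2) gives, for $i\in O_j$,

$$u_i=z_i^T\hat p_j-\gamma_j\ell_ir_i+\tilde u_i,\qquad\sum_{i\in O_j}\tilde u_i^2=O(\varepsilon^2\nu R_k).\tag{7}$$

It also gives $\|p_j-\hat p_j\|=O(\sqrt{\nu R_k})=O(\varepsilon\sqrt{R_k})$. Thus $\|\hat p_j\|=O(\sqrt{R_k})$, and (G1) and (7) show that $\sum_{O_j}u_i^2=O(\nu R_k)$.

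Consequently, the coefficient vectors that express $P_k$, $Q_j$ and $Y_j$ in terms of the $z_i$ all have norm $O(\sqrt{\nu R_k})$. Part (d) now follows from (G2). By the same property, the following hold up to $O(\varepsilon\nu R_k)$, with sums over $O_j$:

$$\|Y_j\|^2=\sum\ell_i^2u_i^2,\qquad Y_j^TQ_j=\sum\ell_i^2u_ir_i,\qquad\|Q_j\|^2=\sum\ell_i^2r_i^2 .$$

The analogous formula holds for $\|P_k\|^2$. The other products are given exactly by

$$v^TY_j=\sum\ell_iu_i\,z_i^Tv,\qquad v^TQ_j=\sum\ell_ir_i\,z_i^Tv,$$

and similarly for $v^TP_k$; when $v=p_j$, we have $z_i^Tv=u_i$.

Substitute (7) in these sums. The terms that contain $\tilde u_i$ are $O(\varepsilon\nu R_k)$ by the Cauchy–Schwarz inequality. All other terms are covered by (G1). Although $\hat p_j$ depends on $D_j$, this is legitimate because (G1) is uniform over $U_j$. Finally, replacing $\hat p_j$ by $p_j$ in the resulting inner products costs $O(\varepsilon\nu R_k)$. This proves (b) and (c). ∎

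### A.4 One Iteration (Random Case)

Let $\beta_k=2\chi-1-\eta_{k-1}$. Note that $\beta_k=\beta\ge0$ for $k\ge2$.

**Lemma A.2.** *Under the hypotheses of Lemma A.1, $p_k$ is defined, and*

$$X_k=\beta_k^2X_{k-1}+hBR_k+O\big(\delta_k(\bar X_k+hR_k)\big),\tag{8}$$

$$T_k=\beta_k(T_{k-1}+\eta_{k-1}X_{k-1})-hA\|e_k\|^2+O\big(\delta_k(\bar T_k+\eta\bar X_k+hR_k)\big),\tag{9}$$

$$\|p_k-\beta_kp_{k-1}\|=O\big(\delta_k\bar X_k^{1/2}+(hR_k)^{1/2}\big).\tag{10}$$

*Proof.* Write $\delta=\delta_k$. By (6), every product $\langle\cdot,\cdot\rangle$ in Lemma A.1 that contains some $p_i$ is $O(\delta)$. Parts (a) and (b) then give $[p_j,Y_j]\ge c$ and $\gamma_{j+1}=\gamma+O(\delta)$ for $j\in I_k$. Hence $p_k$ is defined, and $\gamma_j=\gamma+O(\delta)$ for all $j\in J_k\cup\{k\}$.

From (3) and parts (b) and (c), by downward induction on $j$,

$$\theta_{k-1}=-\frac{M_2}{\gamma M_3}+O(\delta)=-\chi+O(\delta),\qquad\theta_j=O(\delta)\quad(j<k-1).$$

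By part (d), $[Y_j,q]\simeq-\theta_j[Y_j,Y_j]$ for $j<k-1$. For $j=k-1$ there is the additional term $[Y_{k-1},Q_{k-1}]$. The ratio $\gamma_k[Y_j,Y_j]/[p_j,Y_j]$ equals $\gamma_k/\gamma_{j+1}=1+O(\delta)$, and it is exactly $1$ for $j=k-1$. Upward induction in (3) therefore gives

$$\psi_j=2\theta_j+O(\varepsilon+\delta^2)\quad(j<k-1),\qquad\psi_{k-1}=2\theta_{k-1}-\frac{[Y_{k-1},Q_{k-1}]}{[Y_{k-1},Y_{k-1}]}+O(\varepsilon+\delta^2).\tag{11}$$

The last quotient is $-1+O(\delta)$, so $\psi_{k-1}=1-2\chi+O(\delta)$. Thus (2) becomes

$$p_k=\beta_kp_{k-1}+\xi+\Delta,\qquad\xi=-\gamma(P_k+Z),\qquad Z=Q_{k-1}+\chi Y_{k-1}.$$

Here $\Delta$ is a combination, with coefficients $O(\delta)$, of $P_k$, $Q_{k-1}$ and the vectors $p_j,Y_j$ with $j\in J_k$.

Since $\chi\gamma=M_2/M_3$, Lemma A.1 gives the following, up to $O(\delta)$:

$$[Z,p_{k-1}]=-\gamma M_2+\chi\gamma^2M_3=0,$$

$$[Z,Z]=M_2-2\chi\gamma M_3+\chi^2\gamma^2M_4=M_2(\chi-1),$$

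$$[Z,e_k]=[Z,e_{k-1}]+\eta_{k-1}[Z,p_{k-1}]=(M_1-M_2^2/M_3)\langle e_k,e_k\rangle .$$

Adding the contributions of $P_k$, we obtain, up to $O(\delta hR_k)$,

$$\xi^Tp_{k-1}=0,\qquad\|\xi\|^2=hBR_k,\qquad\xi^Te_k=-hA\|e_k\|^2 .$$

Also $\|\Delta\|=O\big(\delta(\bar X_k+hR_k)^{1/2}\big)$. This proves (8) and (10).

For (9), it remains to bound $\Delta^Te_k$. We have $|p_j^Te_k|=O(\bar T_k+\eta\bar X_k)$ by (6), and $|P_k^Te_k|=O(hR_k)$. Furthermore,

$$|Y_j^Te_k|\le|Y_j^Te_j|+\|Y_j\|\,\|e_k-e_j\|=O(hR_k+\eta\bar X_k),$$

and the same bound holds for $Q_{k-1}$. ∎

### A.5 Proof of Theorem 3.2

Constants may now depend also on $\Omega$. Let $\lambda=1-\beta=o(\alpha-\alpha_0)\in(0,1]$, so that $\eta=\omega\lambda$. Take $\varepsilon=c_1\tau\lambda$ for a small constant $c_1$. The hypothesis on $b/d$ ensures that $h\le b/d\le\varepsilon^2$, and (4) gives the stated probability.

**The directions remain small.** We claim that

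$$X_k\le C_1hR_k/\lambda,\qquad|T_k|\le C_2hR_k/\lambda\qquad(k<K).\tag{12}$$

For $k=0$ and $k=1$, this holds with large constants, by the bounds on $X_0,T_0$ and Lemma A.2. We require in addition that $C_1\ge2(B+1)$ and $C_2\ge2(\Omega C_1+A+1)$. We then choose $c_1$ so small that $(C_1+C_2)c_1\le1$.

Suppose that (12) holds before iteration $k\ge2$. Then $\delta_k\le2\varepsilon$. For $c_1$ small, (6), (8) and (9) give

$$\frac{X_k}{hR_k}\le\Big(1-\frac\lambda2\Big)\frac{C_1}{\lambda}+B+1,\qquad\frac{|T_k|}{hR_k}\le\Big(1-\frac\lambda2\Big)\frac{C_2}{\lambda}+\Omega C_1+A+1 .$$

By the choice of $C_1$ and $C_2$, this proves (12).

**The risk follows the curve.** For $k\ge2$, let $W_k=\|e_k+\omega\beta p_{k-1}\|^2+\sigma^2$. Because $\eta+\omega\beta=\omega$,

$$W_k=R_k+2\omega\beta(T_{k-1}+\eta X_{k-1})+\omega^2\beta^2X_{k-1},$$

$$W_{k+1}=R_k+2\omega T_k+\omega^2X_k .$$

By (12), $W_k=(1+O(\varepsilon))R_k$. Subtracting the two identities and using (8), (9) and (12), we find

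$$W_{k+1}-W_k=-2\omega Ah(R_k-\sigma^2)+\omega^2BhR_k+O(\varepsilon hR_k/\lambda).$$

For $c_1$ small, this can be written as

$$W_{k+1}=e^{-h\rho_k}W_k+2\omega A\sigma^2h,\qquad|\rho_k-\rho|\le\tau .$$

On the other hand, for $r=\rho\pm\tau$,

$$\Phi_r(t+h)=e^{-hr}\Phi_r(t)+2\omega A\sigma^2h\,(1+O(h)).$$

The numbers $R_1$, $W_2$, $\Phi_r(h)$ and $\Phi_r(2h)$ are all $(1+O(\varepsilon))R_0$. This settles $k\le1$. For $k\ge2$, induction gives

$$(1-\tau/2)\,\Phi_{\rho+\tau}(kh)\le W_k\le(1+\tau/2)\,\Phi_{\rho-\tau}(kh).$$

The theorem follows, since $R_k=(1+O(\varepsilon))W_k$. ∎

For Corollary 3.3, note that $\Phi_r(t)\to2\omega A\sigma^2/r$ as $t\to\infty$ when $r>0$, while $t^{-1}\log\Phi_r(t)\to-r$ when $r<0$. Finally,

$$\frac{2\omega A}{\rho}-1=\frac{\omega B}{2A-\omega B}=\frac{B}{2A-B}\cdot\frac{\alpha}{\alpha-\alpha_c}.$$

### A.6 Proof of Theorem 3.4

We take $\epsilon_0\le1/8$, so that the constants of Sections A.3 and A.4 depend only on $m$ and $o$, and $B\ge1/4$. Since $\chi\le L$ and $\alpha\le\alpha_0$,

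$$\eta\le2\epsilon_0,\qquad1\le\beta\le1+2\epsilon_0 .$$

The parameters are chosen in the following order:

1. a small $\mu>0$, depending on $m$ and $o$;
2. $\epsilon_0$, small compared with $\mu^2$;
3. a large $\Gamma$, depending also on $\eta$ and $\Lambda$;
4. an integer $k_0$;
5. a small $\varepsilon\le\epsilon_0$.

We assume that $b/d\le\varepsilon^2$, so the probability bound follows from (4). Put $x_j=X_j/R_j$. Call an index $j$ *ascending* if

$$\Gamma h\le x_j\le\mu^2,\qquad\|p_j-p_{j-1}\|\le\frac{\|p_{j-1}\|}{8m},\qquad T_j\ge\frac{T_{j-1}}2\ge0.\tag{13}$$

We show that every index from some fixed point on is ascending.

**Step 1: entry.** Choose $C$ with $T_1\ge-ChR_0$. Define $X_1^\circ=0$, $T_1^\circ=-C$ and

$$X_k^\circ=\beta^2X_{k-1}^\circ+B,\qquad T_k^\circ=\beta(T_{k-1}^\circ+\eta X_{k-1}^\circ)-A .$$

Since $\beta\ge1$, we have $\beta^{-k}X_k^\circ\to\infty$. The increments of $\beta^{-k}T_k^\circ$ therefore tend to infinity, and so $T_k^\circ\to\infty$. Choose $k_0\ge m+4$ such that $X_j^\circ\ge2\Gamma$ and $T_j^\circ\ge1$ for all $j\ge k_0-m-2$.

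For $k\le k_0$, Lemma A.2 and induction bound $X_k/(hR_0)$ and $|T_k|/(hR_0)$ by constants independent of $\varepsilon$. Hence $\delta_k\to0$ and $R_k/R_0\to1$ as $\varepsilon\to0$, uniformly on $\mathcal G$. By (8) and (9), up to terms that vanish with $\varepsilon$,

$$X_k/(hR_0)\ge X_k^\circ,\qquad T_k/(hR_0)\ge T_k^\circ\qquad(1\le k\le k_0).$$

Now let $j\in I_{k_0}$, with $\varepsilon$ small. The first condition in (13) holds by the bounds just obtained. The second follows from (10), since $\epsilon_0$ is small and $\Gamma$ is large. The third follows from (9) if $\eta\Gamma\ge A+1$. Thus all indices in $I_{k_0}$ are ascending.

**Step 2: consequences of the induction hypothesis.** Let $k\ge k_0$, and suppose that all $j\in I_k$ are ascending. By (5), $R_j\le R_{j+1}\le(1+\mu)^2R_j$ for these $j$. The second condition in (13) gives

$$\|p_j\|\le\tfrac87\|p_{k-1}\|,\qquad\|p_j-p_{k-1}\|\le\tfrac17\|p_{k-1}\| .$$

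Consequently,

$$0\le p_j^Tp_{k-1}\le2X_{k-1},\qquad\bar X_k\le2X_{k-1},\qquad\bar T_k\le2^mT_{k-1},\qquad hR_k\le2X_{k-1}/\Gamma .$$

Set $x=X_{k-1}/R_k$ and $t=T_{k-1}/R_k$, so that $0\le t\le\sqrt x$. Then

$$\delta_k\le\varepsilon+C(x+t)\le\varepsilon+C\sqrt{x_{k-1}}\le C\mu,\tag{14}$$

and Lemma A.2 applies. By (10),

$$\|p_k-p_{k-1}\|\le C(\epsilon_0+\mu+\Gamma^{-1/2})\|p_{k-1}\|\le\frac{\|p_{k-1}\|}{8m}.$$

By (9), for $\Gamma$ large,

$$T_k\ge\tfrac12(T_{k-1}+\eta X_{k-1})-CX_{k-1}/\Gamma\ge\tfrac12T_{k-1}.$$

Thus the last two conditions in (13) hold at $k$. They also imply that $x_{k-1}/2\le x_k\le2x_{k-1}$.

**Step 3: the lower bound on $x_k$.** The bound $x_k\ge\Gamma h$ is immediate if $x_{k-1}\ge2\Gamma h$. In general, (6) and (8) give

$$x_k\ge(\beta^2-C\delta_k)x_{k-1}+Bh/2.\tag{15}$$

If $x_{k-1}<2\Gamma h$, then $\delta_k\le C\sqrt\Gamma\,\varepsilon$ by (14). For small $\varepsilon$, (15) then gives $x_k\ge x_{k-1}\ge\Gamma h$.

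**Step 4: the upper bound on $x_k$.** The bound $x_k\le\mu^2$ is immediate if $x_{k-1}\le\mu^2/2$. Otherwise $x\ge\mu^2/4$, and we expand the two-loop recursion to the next order.

The quantities $M_a$, $\gamma_j$ and $R_j/R_k$ all equal $1+O(\epsilon_0)$. By Lemma A.1 and (6), up to $O(\epsilon_0)$,

$$[p_{k-1},Y_{k-1}]=[Y_{k-1},Y_{k-1}]=1+x-2t,$$

$$[p_{k-1},Q_{k-1}]=[Y_{k-1},Q_{k-1}]=t-1,\qquad[p_{k-1},P_k]=\phi t .$$

For $j\in J_k$ with $j<k-1$, we have to the same accuracy

$$[p_j,P_k+Q_{k-1}]=(\phi+1)\langle p_j,e_j\rangle,\qquad[p_j,Y_{k-1}]=\langle p_j,p_{k-1}\rangle-\langle p_j,e_j\rangle .$$

Let $\Xi=\epsilon_0+(x+t)^2$, so that $\varepsilon+\delta_k^2=O(\Xi)$. From (3),

$$\theta_{k-1}=-1+x+(\phi-1)t+O(\Xi),\qquad\theta_j=\langle p_j,p_{k-1}\rangle+\phi\langle p_j,e_j\rangle+O(\Xi).$$

Both main terms of $\theta_j$ are nonnegative. Hence (11) gives

$$\psi_{k-1}=-1+x+(2\phi-1)t+O(\Xi),\qquad-C\Xi\le\psi_j\le C(x+t+\Xi).$$

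Moreover, $\|\gamma_kq\|=O(\sqrt{hR_k})\le\epsilon_0\|p_{k-1}\|$ for small $\varepsilon$. Insert these estimates in (2), and use $\phi\ge1$ and $0\le p_j^Tp_{k-1}\le2X_{k-1}$. We obtain

$$p_{k-1}^T(p_k-p_{k-1})\le(-x-t+C\Xi)X_{k-1},\qquad\|p_k-p_{k-1}\|^2\le C\Xi X_{k-1}.$$

Therefore

$$X_k\le\big(1-2(x+t)+C\epsilon_0+C(x+t)^2\big)X_{k-1}\le X_{k-1},$$

where the last inequality uses $\mu^2/4\le x+t\le2\mu$ and the choices of $\mu$ and $\epsilon_0$. Since $R_k\ge R_{k-1}$, it follows that $x_k\le\mu^2$. Thus $k$ is ascending, and the induction is complete.

**Step 5: growth.** By (5), $R_{k+1}\ge(1+\eta^2x_k)R_k$ for $k\ge k_0$. Since $\Gamma h\le x_k\le1$, this factor is at least $e^{\eta^2\Gamma h/2}$. Taking $\Gamma\ge2\Lambda/\eta^2$ proves the first claim, because for $k\le k_0$ both $R_k/R_0$ and $e^{\Lambda kh}$ tend to $1$ with $\varepsilon$.

If $\alpha<\alpha_0$, then $\beta>1$. By (14) and (15), for small $\varepsilon$ there is $x_*>0$, independent of $b$ and $d$, such that $x_k\ge\beta x_{k-1}$ whenever $x_{k-1}\le x_*$. Since also $x_k\ge x_{k-1}/2$, we have $x_k\ge x_*/2$ for all $k\ge C\log(d/b)$, where $C$ may now depend on $\alpha$, $\Lambda$ and the law of $\ell$. From then on, $R_k$ grows by a factor of at least $1+\eta^2x_*/2$ per iteration. This proves the second claim. ∎

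### A.7 Proof of Proposition 3.5

With independent batches, $p_k=-\hat H_kP_k$. Formulas (2) and (3) therefore hold after deleting $Q_{k-1}$ and the term $\eta_{k-1}p_{k-1}$. Section A.3 is unchanged, except that now $\phi=1/o$ and $h=b/d$.

By Lemma A.1, all the coefficients $\theta_j$ and $\psi_j$ are $O(\delta_k)$, including those with $j=k-1$. The proof of Lemma A.2, with $\xi=-\gamma P_k$, then gives (8)–(10) with

$$\beta_k=0,\qquad A=\gamma M_1,\qquad B=\gamma^2M_2 .$$

Section A.5 now applies with $\beta=0$, $\lambda=1$ and $\omega=\eta$. Since $\gamma M_2\le M_1$ and $\eta\le1$, we have $\rho=2\eta A-\eta^2B>0$. The limiting error is $\eta B\sigma^2/(2A-\eta B)\le\eta\sigma^2$. ∎

### A.8 Proof of Proposition 3.6

Constants here depend only on $m$ and $L$. The vectors $\sqrt{d\ell_i/M_1}\,\bar z_i$ are centered, isotropic and subgaussian. For any fixed set $S$ with $|S|\ge d$, the covariance estimate of Section A.3 gives

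$$\Big\|\frac{d}{M_1|S|}\sum_{i\in S}\ell_i\bar z_i\bar z_i^T-I\Big\|\le C\sqrt{d/|S|}\tag{16}$$

with probability at least $1-2e^{-d}$. Assume that (16) holds for all $S_k$ and $O_k$ with $k<K$, and put $\varepsilon=\sqrt{d/(ob)}$.

The steps are nonzero almost surely, and $\tilde y_j=(d/M_1)y_j$ satisfies $\|\tilde y_j-s_j\|\le C\varepsilon\|s_j\|$. For $k\ge1$, the matrix $(M_1/d)H_k$ is the L-BFGS matrix of the pairs $(s_j,\tilde y_j)$, and its initial scaling is $1+O(\varepsilon)$. Each update satisfies

$$H^+-I=V^T(H-I)V+\Big(V^TV+\frac{ss^T}{\tilde y^Ts}-I\Big).$$

Here $V$ is within $O(\varepsilon)$ of the orthogonal projection onto $s^\perp$, so the last bracket is $O(\varepsilon)$. Hence $(M_1/d)H_k=I+O(\varepsilon)$.

By (16), $(d/M_1)\nabla F^{S_k}(w_k)$ differs from $e_k$ by at most $C\sqrt{d/b}\,(\|e_k\|+\sigma)$. Therefore

$$\|e_{k+1}\|\le(1-\alpha+C\alpha\varepsilon)\|e_k\|+C\alpha\sigma\sqrt{d/b}\qquad(k\ge1).$$

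If $ob/d$ is large enough, then $C\varepsilon\le1/2$, and iterating this inequality gives the result. ∎
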